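\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\VX}{\mathbb{V}}
\newcommand{\Reg}{\textnormal{Regret}}
\newcommand{\Err}{\textnormal{Err}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Learning pure qubit states with logarithmic regret\\ by finite differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lumbreras, Terekhov and Tomamichel showed that a pure qubit state can be learned from $T$ copies with regret $O(\log^2 T)$ and infidelity $O(\log(T)/t)$ at every time $t$, in expectation and with high probability. We give a short proof of this theorem. The protocol measures six observables around its current estimate and replaces the estimate by an average of difference quotients. The analysis consists of a one-line recursion for the mean squared error and one application of Bernstein's inequality. With a different value of its only parameter, the protocol achieves the optimal expected regret $O(\log T)$ and expected infidelity $O(1/t)$.
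\end{abstract}

\section{Introduction}

A projective measurement leaves a pure state intact if it is aligned with that state. A learner who receives copies of an unknown state one at a time can therefore hope to disturb them less and less as its knowledge improves. However, a measurement along the current guess does not reveal in which direction the guess should be corrected, so some deliberate misalignment is needed. This is an exploration--exploitation problem, and it fits into the multi-armed quantum bandit framework of~\cite{LHT}.

Formally, in round $t\in[T]$ the learner receives a copy of an unknown qubit state $|\psi\rangle$, measures it in a basis $\{|\psi_t\rangle,|\psi_t^\perp\rangle\}$ of its choice, and reports an estimate $|\hat\psi_t\rangle$. The figures of merit are
\begin{align}\label{eq:merit}
\Reg(T):=\sum_{t=1}^T\big(1-|\langle\psi|\psi_t\rangle|^2\big),\qquad
\Err(t):=1-|\langle\psi|\hat\psi_t\rangle|^2 .
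\end{align}
If $p_t=|\langle\psi|\psi_t\rangle|^2$, the $t$-th copy is left with expected infidelity $2p_t(1-p_t)\le 2(1-p_t)$, so the regret controls the total disturbance. This setting is known as the pure-state multi-armed quantum bandit (PSMAQB). The main theorem of Lumbreras, Terekhov and Tomamichel~\cite{LTT} gives a protocol with $\Reg(T)=O(\log^2T)$ and $\Err(t)=O(\log(T)/t)$. They also show that the expected regret of any protocol is $\Omega(\log T)$.

\medskip
\textbf{Challenges.} Such small regret is possible because the shot noise vanishes as the measurement approaches the state. This leads to a circularity: the estimate is accurate only if the noise was small, and the noise is small only if earlier estimates were accurate. In~\cite{LTT} it is handled with a least squares estimator whose weights are guesses for the inverse variances. That proof needs a median-of-means bound for online least squares, a theorem from~\cite{LT24} comparing the extreme eigenvalues of the design matrix, a differential inequality for their growth, and an induction showing that the guessed variances are valid.

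Later work has gone in several directions. Lumbreras and Tomamichel~\cite{LT26} obtain regret $O(D^3\log^2T)$ in Hilbert space dimension $D$. After a warm-up phase they work in epochs on tangent spaces, and they keep the weighted least squares estimator and the median of means, with a regularizer that carries precision from one epoch to the next. Zhan et al.~\cite{ZXJZ} obtain polylogarithmic regret for convex bandits by an online Newton method, but they assume a linearly vanishing subgaussian parameter, which Born's rule does not provide. A single logarithm is reached in~\cite{Dec} for a restricted, known family of states. Finally, the report~\cite{LAIF} announces the optimal dependence on $D$. We have not examined the proof behind that announcement, and we claim no priority for the rates below. Our concern is with the following questions.

\begin{itemize}
\item \textbf{Question 1.} \emph{Can the theorem of~\cite{LTT} be proved using only unweighted sample means?}
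\item \textbf{Question 2.} \emph{Can such an elementary protocol also meet the $\Omega(\log T)$ lower bound?}
\end{itemize}

\section{Main results}

The answer to both questions is yes.

\begin{theorem}[informal]\label{th:main}
There is a protocol with an integer parameter $k\ge6$ such that, for every pure qubit state, every $T\ge2$ and all $t\in[T]$,
\begin{align}
\EX[\Reg(T)]=O(k\log T),\qquad \EX[\Err(t)]=O(k/t).
\end{align}
The same bounds hold without expectations, for all $t\in[T]$ at once, except with probability $O(e^{-k/20}\log T)$.
\end{theorem}

The formal statement is Theorem~\ref{th:qubit}. Taking $k$ of order $\log T$ gives the main theorem of~\cite{LTT}, including its high-probability part. Taking $k=6$ gives expected regret $O(\log T)$ without knowledge of $T$. The protocol needs $O(\log T)$ rounds of adaptivity, compared with $O(T/\log T)$ in~\cite{LTT}.

The protocol keeps a vector $y\in\mathbb{R}^3$, which estimates the Bloch vector $\theta$, and a radius $h$. It starts from $y=0$ and $h=1$ and repeats two steps.

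\begin{enumerate}
\item \textbf{Exploration--exploitation.} Measure each of the six observables $(y\pm he_i)\cdot\sigma$ on $k/h^2$ copies, where $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ are the Pauli matrices.
\item \textbf{Estimation.} Compute a new $y$ by inserting the sample means into the identity
\begin{align}\label{eq:pauli}
\sigma_i=\frac{(y+he_i)\cdot\sigma-(y-he_i)\cdot\sigma}{2h},
\end{align}
and halve $h^2$.
\end{enumerate}

The simplification comes from leaving $y$ and the observables unnormalized. Since~\eqref{eq:pauli} is exact for every $y$, the new estimate is unbiased however poor the old one was, so no warm-up or tangent space is needed. Moreover, $\|b-\theta\|^2$ bounds both the variance of $b\cdot\sigma$ and the regret of measuring it. The new mean squared error is thus bounded by an affine function of the old one, and the circularity reduces to the recursion $x_{j+1}\le(1+x_j)/2$.

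Several ingredients are borrowed. Symmetric pairs of measurements around the estimate are used in~\cite{LTT,LT24}. Freezing the estimate for an epoch and subtracting the paired outcomes is done in~\cite{LT26}, which is the closest earlier protocol. Central differences of noisy values go back to Kiefer and Wolfowitz~\cite{KW}, and they appear in Ferrie's self-guided tomography~\cite{Ferrie}. Doubling the epoch length while halving the error is standard in stochastic optimization~\cite{HK}. Playing a rescaled point and multiplying the feedback by the scale factor is a device from convex bandits~\cite{FHLM}, and it is observed in~\cite{ZXJZ} that this preserves vanishing subgaussian noise. Our contribution is to combine these so that the rest of the machinery can be dropped.

For completeness, Section~\ref{sec:lower} gives a short proof of the matching lower bound.

\begin{theorem}[informal, \cite{LTT}]
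Every protocol has $\EX[\Reg(T)]=\Omega(\log T)$ on a uniformly random pure qubit state.
\end{theorem}

\subsection{Outlook and open problems}

We use different values of $k$ for the optimal expected regret and for failure probability $1/T$. Our analysis does not decide whether regret $O(\log T)$ is attainable with probability $1-1/T$. Also, as in~\cite{LTT}, the protocol is for qubits: it uses the fact that every observable $b\cdot\sigma$ can be measured with a single rank-one projector. It would be interesting to find an equally short argument for qudits.

\section{The model}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. The space $\mathbb{R}^d$ has standard basis $e_1,\dots,e_d$, Euclidean norm $\|\cdot\|$ and unit sphere $\mathbb{S}^{d-1}$. For $b\ne0$ we put $\bar b=b/\|b\|$, and for $b=0$ we put $\bar b=e_1$. In both cases $b=\|b\|\,\bar b$, and $\bar b$ is a nearest point to $b$ on the sphere. Expectation and variance are denoted by $\EX$ and $\VX$.

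\subsection{The qubit bandit and its classical model}

The pure qubit states are the projectors $\Pi_a=(\mathbb{I}+a\cdot\sigma)/2$ with $a\in\mathbb{S}^2$, and
\begin{align}\label{eq:bloch}
1-\Tr(\Pi_\theta\Pi_a)=\tfrac12\big(1-\langle\theta,a\rangle\big)=\tfrac14\|a-\theta\|^2 .
\end{align}
Let $\Pi_\theta$ be the unknown state. In round $t$ the learner measures a fresh copy with $\{\Pi_{a_t},\mathbb{I}-\Pi_{a_t}\}$, and we label the two outcomes $r_t=+1$ and $r_t=-1$. Let $\mathcal{F}_{t-1}$ denote the history up to and including the choice of $a_t$. Born's rule and $r_t^2=1$ give
\begin{align}\label{eq:model}
\EX[r_t\mid\mathcal{F}_{t-1}]=\langle\theta,a_t\rangle,\qquad
\VX[r_t\mid\mathcal{F}_{t-1}]\le1-\langle\theta,a_t\rangle^2 .
\end{align}
If $\Pi_{\hat\theta_t}$ is the reported estimate, then by~\eqref{eq:bloch} the quantities in~\eqref{eq:merit} are
\begin{align}\label{eq:merit2}
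\Reg(T)=\tfrac14\sum_{t=1}^T\|a_t-\theta\|^2,\qquad \Err(t)=\tfrac14\|\hat\theta_t-\theta\|^2 .
\end{align}

Equations~\eqref{eq:model} and~\eqref{eq:merit2} make sense for $\theta,a_t,\hat\theta_t\in\mathbb{S}^{d-1}$ and real rewards $r_t$. Up to a factor $2$ in the regret, this is the linear bandit with linearly vanishing variance of~\cite{LTT}. General $d$ costs nothing, so we allow it in the next section. The qubit is the case $d=3$.

\section{Algorithm for bandits with vanishing variance}

\subsection{Unnormalized probes}

To \emph{probe} a vector $b\in\mathbb{R}^d$ means to play the action $\bar b$, receive the reward $r$, and record $R=\|b\|\,r$. For a qubit this is a measurement of the observable $b\cdot\sigma$.

\begin{lemma}\label{lem:probe}
A probe of any $b\in\mathbb{R}^d$ satisfies, conditionally on the past,
\begin{align}
\EX[R]=\langle\theta,b\rangle,\qquad \VX[R]\le\|b-\theta\|^2,\qquad \tfrac14\|\bar b-\theta\|^2\le\|b-\theta\|^2 .
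\end{align}
\end{lemma}

\begin{proof}
The mean is given by~\eqref{eq:model}. By~\eqref{eq:model} and $\|\theta\|=1$,
\[
\VX[R]\le\|b\|^2-\langle\theta,b\rangle^2=\|b-\theta\|^2-\big(1-\langle\theta,b\rangle\big)^2 .
\]
Since $\bar b$ is a nearest unit vector to $b$, we have $\|\bar b-\theta\|\le\|\bar b-b\|+\|b-\theta\|\le2\|b-\theta\|$.
\end{proof}

\subsection{Algorithm}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1} (parameter $k\in\mathbb{N}$)

\smallskip
Set $y_0=0$. In epoch $j=0,1,2,\dots$, put $h_j=2^{-j/2}$ and $n_j=k2^j$, and do the following.
\begin{enumerate}
\item For each $i\in[d]$ and $s\in[n_j]$, probe $y_j+h_je_i$ and then $y_j-h_je_i$. From the two records $R^+$ and $R^-$ form
\[
Z_{i,s}=\frac{R^+-R^-}{2h_j}.
\]
\item Let $y_{j+1}$ be the vector whose $i$-th coordinate is $\frac1{n_j}\sum_{s=1}^{n_j}Z_{i,s}$.
\end{enumerate}
In every round $t$ of epoch $j$, report $\hat\theta_t=\bar y_j$.
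\end{minipage}}
\end{center}

For the analysis we let the algorithm run forever. Epoch $j$ has $2dk2^j$ rounds, so the first $T$ rounds belong to epochs $j<J$, where
\begin{align}
J:=\lceil\log_2(T+1)\rceil .
\end{align}

\subsection{Regret analysis}

We track the squared error in units of the probe radius,
\begin{align}
X_j:=\|y_j-\theta\|^2/h_j^2,\qquad X_0=1 .
\end{align}

\begin{theorem}\label{th:expect}
In the model~\eqref{eq:model}, Algorithm~1 with $k\ge2d$ satisfies, for all $T,t\ge1$,
\begin{align}
\EX[\Reg(T)]\le4dkJ,\qquad \EX[\Err(t)]\le\frac{4dk}{t}.
\end{align}
\end{theorem}

\begin{proof}
By the parallelogram law, each pair of probes in epoch $j$ satisfies
\begin{align}\label{eq:pair}
\|y_j+h_je_i-\theta\|^2+\|y_j-h_je_i-\theta\|^2=2h_j^2(1+X_j).
\end{align}
By Lemma~\ref{lem:probe} this bounds the regret of the pair, and the epoch consists of $dk/h_j^2$ pairs. If round $t$ lies in epoch $j$, then $t\le2dk2^{j+1}=4dk/h_j^2$, and the last inequality of Lemma~\ref{lem:probe} with $b=y_j$ gives $\Err(t)\le h_j^2X_j$. Hence, on every run,
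\begin{align}\label{eq:pathwise}
\Reg(T)\le2dk\sum_{j=0}^{J-1}(1+X_j),\qquad
\Err(t)\le\frac{4dk}{t}\,X_j\quad\text{for $t$ in epoch $j$}.
\end{align}

It remains to show that $\EX[X_j]\le1$. Write $\EX_j$ and $\VX_j$ for the mean and variance given the history before epoch $j$. This history fixes all probes of the epoch. Their centered records are martingale differences by~\eqref{eq:model}, so their variances add (for a qubit they are independent). Lemma~\ref{lem:probe} and~\eqref{eq:pair} therefore give
\begin{align}\label{eq:Z}
\EX_j[Z_{i,s}]=\theta_i,\qquad \VX_j[Z_{i,s}]\le\frac{2h_j^2(1+X_j)}{4h_j^2}=\frac{1+X_j}{2}.
\end{align}
Averaging over $s$, summing over $i$ and using $n_jh_{j+1}^2=k/2$, we obtain
\begin{align}
\EX_j[X_{j+1}]\le\frac{d}{n_jh_{j+1}^2}\cdot\frac{1+X_j}{2}=\frac dk\,(1+X_j)\le\frac{1+X_j}{2}.
\end{align}
Since $X_0=1$, induction gives $\EX[X_j]\le1$ for all $j$.
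\end{proof}

\section{Algorithm for the qubit PSMAQB}

We now prove the main theorem. The only outside result we need is Bernstein's inequality~\cite[Chapter~2]{BLM}: if $W_1,\dots,W_n$ are independent and centered, with $|W_s|\le M$ and $\VX[W_s]\le1$, then for every $\varepsilon>0$,
\begin{align}\label{eq:bernstein}
\Pr\bigg(\Big|\frac1n\sum_{s=1}^nW_s\Big|\ge\varepsilon\bigg)\le2\exp\bigg(-\frac{n\varepsilon^2}{2+\frac23M\varepsilon}\bigg).
\end{align}

\begin{theorem}\label{th:qubit}
Let $\Pi_\theta$ be any pure qubit state, let $T\ge1$ and $J=\lceil\log_2(T+1)\rceil$. Algorithm~1 with $d=3$ and $k\ge6$ satisfies
\begin{align}\label{eq:final}
\EX[\Reg(T)]\le12kJ,\qquad \EX[\Err(t)]\le\frac{12k}{t}\quad\text{for all }t\in[T].
\end{align}
Moreover, with probability at least $1-6Je^{-k/20}$,
\begin{align}\label{eq:finalhp}
\Reg(T)\le12kJ\qquad\text{and}\qquad \Err(t)\le\frac{12k}{t}\quad\text{for all }t\in[T].
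\end{align}
\end{theorem}

\begin{proof}
The bounds~\eqref{eq:final} are Theorem~\ref{th:expect} with $d=3$. By~\eqref{eq:pathwise}, the bounds~\eqref{eq:finalhp} hold whenever $X_j\le1$ for all $j<J$.

Condition on a history before epoch $j$ for which $X_j\le1$. The probes of the epoch are then fixed and act on different copies, so the $Z_{i,s}$ are independent. By~\eqref{eq:Z} they have mean $\theta_i$ and variance at most $1$. Each probe has norm at most $\|\theta\|+\|y_j-\theta\|+h_j\le3$, so $|R^\pm|\le3$ and
\[
|Z_{i,s}-\theta_i|\le3/h_j+1\le4/h_j .
\]
Apply~\eqref{eq:bernstein} with $n=k/h_j^2$, $M=4/h_j$ and $\varepsilon=h_j/\sqrt6$. A given coordinate of $y_{j+1}-\theta$ has absolute value at least $\varepsilon$ with probability at most
\[
2\exp\bigg(-\frac{k}{12+16/\sqrt6}\bigg)\le2e^{-k/20}.
\]
If this happens for none of the three coordinates, then $\|y_{j+1}-\theta\|^2\le3\varepsilon^2=h_{j+1}^2$, that is, $X_{j+1}\le1$. Thus $\Pr(X_j\le1<X_{j+1})\le6e^{-k/20}$. Since $X_0=1$, a union bound over $j<J$ completes the proof.
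\end{proof}

\textbf{Remark 1.} For $T\ge2$, the choice $k=\lceil20\log(6JT)\rceil=O(\log T)$ gives a single protocol with $\Reg(T)=O(\log^2T)$ and $\Err(t)=O(\log(T)/t)$ for all $t\in[T]$, both in expectation and with probability at least $1-1/T$. This is the main theorem of~\cite{LTT}. More generally, $k=\lceil20\log(6J/\delta)\rceil$ gives failure probability at most $\delta\in(0,1)$. The choice $k=6$ gives
\[
\EX[\Reg(T)]\le72\lceil\log_2(T+1)\rceil,\qquad \EX[\Err(t)]\le72/t .
\]

\textbf{Remark 2.} Reference~\cite{LTT} also has a high-probability bound for the classical model~\eqref{eq:model}, where rewards may be unbounded. It is not needed for qubits, but the scalar median of means recovers it. Take $k=32d\ell$ with $\ell$ odd. In step~2, split $Z_{i,1},\dots,Z_{i,n_j}$ into $\ell$ consecutive blocks of equal size and use the median of the block means. This change does not affect~\eqref{eq:pathwise}.

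Suppose that $X_j\le1$. Conditionally on everything before it, a block has a mean with expectation $\theta_i$ and variance at most $h_j^2/(32d)$, as in~\eqref{eq:Z}. By Chebyshev's inequality it misses $\theta_i$ by more than $h_j/\sqrt{2d}$ with conditional probability at most $1/16$. The median misses only if more than half of the blocks do, which has probability at most $2^\ell16^{-\ell/2}=2^{-\ell}$. If no coordinate misses, then $X_{j+1}\le1$. So the bounds of Theorem~\ref{th:expect} hold without expectations, for all $t\in[T]$, with probability at least $1-dJ2^{-\ell}$. At failure probability $1/T$ the regret is $O(d^2\log T\log(dT))$, compared with $O(d^4\log^2T)$ in~\cite{LTT}.

\section{Regret lower bound for the PSMAQB}\label{sec:lower}

This section is independent of the preceding proof. Following~\cite{LTT}, we regard each action as an estimate of the state and apply the known bound on the average fidelity of pure-state estimation~\cite{MP,HHH}, which we derive by the usual symmetric subspace argument.

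Let $P_n$ be the projector onto the symmetric subspace of $(\mathbb{C}^D)^{\otimes n}$. We use three standard facts~\cite{Harrow}. Its rank is $N_n=\binom{n+D-1}{n}$, it satisfies $P_{n+1}\le P_n\otimes\mathbb{I}$, and a uniformly random rank-one projector $\Pi$ has $\EX[\Pi^{\otimes n}]=P_n/N_n$.

\begin{theorem}
Let the unknown state $\Pi$ be a uniformly random pure state on $\mathbb{C}^D$. Any learner who measures the $t$-th copy with $\{A_t,\mathbb{I}-A_t\}$, for an adaptively chosen rank-one projector $A_t$, has
\begin{align}
\EX\bigg[\sum_{t=1}^T\big(1-\Tr(\Pi A_t)\big)\bigg]\ge(D-1)\log\Big(1+\frac TD\Big).
\end{align}
\end{theorem}

\begin{proof}
By conditioning on its internal randomness, we may assume that the learner is deterministic. A string $x$ of the first $n$ outcomes then determines the next action $A_x$. It occurs with probability $\Tr(E_x\Pi^{\otimes n})$, where $E_x$ is the tensor product of the projectors observed along $x$, and $\sum_xE_x=\mathbb{I}$. Therefore
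\[
\EX[\Tr(\Pi A_{n+1})]=\sum_x\frac{\Tr\big((E_x\otimes A_x)P_{n+1}\big)}{N_{n+1}}
\le\sum_x\frac{\Tr(E_xP_n)}{N_{n+1}}=\frac{N_n}{N_{n+1}}=1-\frac{D-1}{n+D}.
\]
Now sum over $n=0,\dots,T-1$ and use $\sum_{n=0}^{T-1}\frac1{n+D}\ge\int_D^{T+D}\frac{du}{u}$.
\end{proof}

Taking $D=2$ and comparing with Remark~1, the minimax expected regret of the qubit PSMAQB is $\Theta(\log T)$.

\begin{thebibliography}{99}

\bibitem{LHT} J.~Lumbreras, E.~Haapasalo and M.~Tomamichel, \emph{Multi-armed quantum bandits: Exploration versus exploitation when learning properties of quantum states}, Quantum \textbf{6}, 749 (2022).

\bibitem{LTT} J.~Lumbreras, M.~Terekhov and M.~Tomamichel, \emph{Learning pure quantum states (almost) without regret}, arXiv:2406.18370 (2024).

\bibitem{LT24} J.~Lumbreras and M.~Tomamichel, \emph{Linear bandits with polylogarithmic minimax regret}, Conference on Learning Theory (2024), arXiv:2402.12042.

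\bibitem{LT26} J.~Lumbreras and M.~Tomamichel, \emph{Learning pure quantum states in any dimension (almost) without regret}, arXiv:2605.09019 (2026).

\bibitem{ZXJZ} J.~Zhan, Y.~Xin, K.~Jin and Z.~Zhang, \emph{A regularized online Newton method for stochastic convex bandits with linear vanishing noise}, arXiv:2501.11127 (2025).

\bibitem{Dec} \emph{Decoherence turns logarithmic regret into square-root regret in online quantum control}, arXiv:2612.36079 (2026).

\bibitem{LAIF} S.~Senge, \emph{LAIF: Autoresearch for the rest of us}, arXiv:2612.01141 (2026), Section~10.30.23.

\bibitem{KW} J.~Kiefer and J.~Wolfowitz, \emph{Stochastic estimation of the maximum of a regression function}, Ann. Math. Statist. \textbf{23}, 462 (1952).

\bibitem{Ferrie} C.~Ferrie, \emph{Self-guided quantum tomography}, Phys. Rev. Lett. \textbf{113}, 190404 (2014).

\bibitem{HK} E.~Hazan and S.~Kale, \emph{Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization}, J. Mach. Learn. Res. \textbf{15}, 2489 (2014).

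\bibitem{FHLM} H.~Fokkema, D.~van der Hoeven, T.~Lattimore and J.~J.~Mayo, \emph{Online Newton method for bandit convex optimisation}, Conference on Learning Theory (2024).

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}, Oxford University Press (2013).

\bibitem{MP} S.~Massar and S.~Popescu, \emph{Optimal extraction of information from finite quantum ensembles}, Phys. Rev. Lett. \textbf{74}, 1259 (1995).

\bibitem{HHH} A.~Hayashi, T.~Hashimoto and M.~Horibe, \emph{Reexamination of optimal quantum state estimation of pure states}, Phys. Rev. A \textbf{72}, 032325 (2005).

\bibitem{Harrow} A.~W.~Harrow, \emph{The church of the symmetric subspace}, arXiv:1308.6595 (2013).

\end{thebibliography}

\end{document}
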